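\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\spans}{span}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\sk}{\mathsf{k}}

\newtheorem{proposition}{Proposition}

\begin{document}

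\title{\bf Limits of Dimension Reduction for Emulation: Sharp Error Asymptotics for an Elliptic Benchmark with Exponential Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An emulator built on $d$ linear combinations of the inputs cannot predict better than the conditional mean of the output given those combinations. The resulting error is usually bounded by the trailing eigenvalues of a gradient matrix. We determine how far this bound can be improved for the elliptic test problem of Constantine, Dow and Wang and of Liu and Guillas. The log-coefficient is taken to be the untruncated Gaussian field with separable exponential covariance and any fixed correlation length. As $d\to\infty$, the smallest mean squared error over all linear reductions is asymptotic to a constant times $d^{-3}(\log d)^4$, and we give a formula for the constant. The ratio of this error to the eigenvalue bound has a limit strictly between $1/2$ and $1$. The active subspace, which is also the population target of gradient-based kernel dimension reduction with a Gaussian output kernel, does not attain the optimal constant. The optimal order is already attained by the leading Karhunen--Lo\`eve coordinates, and it cannot be improved by choosing linear measurements adaptively for each input. Finally, we construct asymptotically optimal reductions whose residual is asymptotically Gaussian given the retained coordinates. For these reductions an input-dependent nugget captures the residual, whereas a constant nugget does not.
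\end{abstract}

\section{Introduction}
\label{sec:intro}
Many simulators take a whole spatial field as an input, and this input has to be compressed before an emulator can be trained. Liu and Guillas \cite{lg} proposed to select $d$ linear combinations of the inputs by gradient-based kernel dimension reduction (gKDR) \cite{fl}, to fit a Gaussian process to them, and to absorb what is left into a nugget. Their Proposition~1 controls the loss through a Poincar\'e inequality. For Gaussian inputs and squared error in the output, the argument bounds the loss by $\sum_{i>d}\lambda_i$, where the $\lambda_i$ are the eigenvalues of the mean outer product of the gradient. The same bound underlies the active subspace method \cite{cdw,zcpm}; see \cite{swz} for a recent account.

An upper bound does not tell us whether other directions would do much better. Zahm et al.\ \cite{zcpm} gave an oscillatory example in which minimizing the bound selects the worst coordinate projection. Constantine et al.\ \cite{cehw} showed that the active subspace is close to a stationary point of the true error when the trailing eigenvalues are small. Adcock et al.\ \cite{agm} proved lower bounds for learning under Gaussian measures, in the worst case over classes of operators. For lognormal diffusion problems, Charrier \cite{charrier} obtained upper bounds on the error of Karhunen--Lo\`eve (KL) truncation. None of these results identifies the best reduction of a given physical simulator. Scalar outputs are delicate in this respect. A linear scalar output needs only one direction, so any lower bound must come from the nonlinearity.

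In this paper we answer the question asymptotically for the elliptic problem that serves as the test case in \cite{cdw} and as Study~1 in \cite{lg}. Let the log-coefficient have covariance $\exp(-\|\bs-\bt\|_1/\beta)$ on the unit square $D$, and put
\begin{equation}\label{rd}
r_d=\frac{16}{3\pi^8\beta^4}\,\frac{(\log d)^4}{d^3},\qquad \|w\|_{1/4}=\Big(\int_D w^{1/4}\Big)^4 .
\end{equation}
We prove that the least mean squared error $\cE_d$ over all $d$-dimensional linear reductions satisfies, as $d\to\infty$ with $\beta$ fixed,
\[
\cE_d\sim\|\tfrac12A+B\|_{1/4}\,r_d,\qquad\text{whereas}\qquad \sum_{i>d}\lambda_i\sim\|A+B\|_{1/4}\,r_d .
\]
The functions $A$ and $B$ are defined in \eqref{AB} through the solution and its adjoint. The first measures the part of the residual that is quadratic in the discarded inputs, and the second the part that is linear in them. Gradients count the quadratic part twice. Since $A/B$ varies over the domain, the active subspace distributes its directions over $D$ in the wrong proportions, and it misses the optimal constant. To our knowledge, neither the constant nor the order of $\cE_d$ was known for this problem.

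The proofs borrow several classical ideas. The regularity of normal flux and tangential gradient is familiar from laminates \cite{ckv}. The product term in our expansion of the gradient is analogous to the second stochastic integral of Wong and Zakai \cite{wz}. Localization to small cells follows the approach of Birman and Solomyak \cite{bs} to spectral asymptotics, and logarithmic factors are typical of tensor product covariances \cite{knn}.

Section~\ref{sec:setup} describes the simulator and its reductions, and Section~\ref{sec:grad} analyzes its gradient. Section~\ref{sec:opt} contains the main results, Propositions~\ref{main}--\ref{nugget}. Section~\ref{sec:dis} discusses their scope.

\section{The elliptic simulator and its linear reductions}
\label{sec:setup}
Fix $\beta>0$ and write $\kappa=1/\beta$. Let $Z$ be a continuous centered Gaussian field on the closure of $D=(0,1)^2$, defined on a probability space $\Omega$, with covariance $\exp(-\kappa\|\bs-\bt\|_1)$. Set $a=e^Z$. Denote the right side of the square by $\Gamma_2$ and the other three sides by $\Gamma_1$. The solution $u$ and the adjoint solution $v$ vanish on $\Gamma_1$ and satisfy
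\[
\int_D a\nabla u\cdot\nabla\varphi=\int_D\varphi,\qquad
\int_D a\nabla v\cdot\nabla\varphi=\int_{\Gamma_2}\varphi=\int_D\partial_1\varphi
\]
for all $\varphi\in H^1(D)$ vanishing on $\Gamma_1$. The output is $f=f(Z)=\int_{\Gamma_2}u$. This is the model of \cite[Section~5.1]{lg} without truncation or discretization. We read the coefficients of the expansion there as KL singular values, so that $\log a$ has the stated covariance.

The derivative of $f$ in a direction $\psi$ is $\langle G,\psi\rangle$, where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product and
\[
G=-(p+q),\qquad p=a\,\partial_1u\,\partial_1v,\qquad q=a\,\partial_2u\,\partial_2v .
\]
Our constants involve the two functions
\begin{equation}\label{AB}
A(\bs)=\E\,(p(\bs)-q(\bs))^2,\qquad B(\bs)=\E\,(p(\bs)+q(\bs))^2 .
\end{equation}

Let $\sk_x(t)=e^{-\kappa|t-x|}$. Its reproducing kernel Hilbert space on $[0,1]$ is $\cH_1=H^1(0,1)$ with
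\begin{equation}\label{cm}
\|\psi\|_{\cH_1}^2=\frac1{2\kappa}\int_0^1(\psi'^2+\kappa^2\psi^2)+\frac{\psi(0)^2+\psi(1)^2}{2}.
\end{equation}
The Cameron--Martin space of $Z$ is $\cH=\cH_1\otimes\cH_1$. Let $\xi$ be the isonormal process on $\cH$ with $Z(\bs)=\xi(\sk_{s_1}\otimes\sk_{s_2})$. The standard normal inputs $x_i$ of \cite{lg} are the values of $\xi$ on the KL basis of $\cH$, and their linear combinations are the variables $\xi(\psi)$. The gradient with respect to these inputs is the element $\nabla f\in\cH$ given by $\langle\nabla f,\psi\rangle_{\cH}=\langle G,\psi\rangle$. Energy estimates bound $f$ and $\|\nabla f\|_{\cH}$ by $Ce^{C\|Z\|_\infty}$, so both have all moments.

A \emph{linear reduction} is a finite-dimensional subspace $\cW\subset\cH$, with retained coordinates $\bU=\xi(\cW)$. Writing $P$ for orthogonal projections, define
\[
\cE(\cW)=\E\Var(f\mid\bU),\qquad \cP(\cW)=\E\|P_{\cW^\perp}\nabla f\|_{\cH}^2,\qquad \cE_d=\inf_{\dim\cW\le d}\cE(\cW).
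\]
Every emulator based on $\bU$ has mean squared error at least $\cE(\cW)$ at a new input, however many runs were used to choose $\cW$ and to train it. The Gaussian Poincar\'e inequality \cite{bog}, applied conditionally, gives
\begin{equation}\label{poincare}
\E\Var\big(F\mid\xi(\cQ^\perp)\big)\le\E\|P_{\cQ}\nabla F\|_{\cH}^2
\end{equation}
for a closed subspace $\cQ$ and a square integrable $F$ that is differentiable along $\cQ$. Hence $\cE(\cW)\le\cP(\cW)$. In dimension $d$ the minimum of $\cP$ is $\sum_{i>d}\lambda_i$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\E[\nabla f\otimes\nabla f]$. It is attained by an active subspace $\cW_d^{\rm AS}$, spanned by $d$ leading eigenvectors.

This is also the subspace that gKDR targets. Its matrix $\mathbf{M}(\mathbf{x})$ is the Gram matrix of the partial derivatives of the conditional mean embedding. For a deterministic simulator the embedding is $k_{\mathcal Y}(\cdot,f(\mathbf{x}))$, so a Gaussian output kernel of bandwidth $\sigma$ gives $\mathbf{M}=\sigma^{-2}\nabla f\otimes\nabla f$.

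Throughout, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\beta$ and on the orders of the moments involved, unless indicated otherwise.

\section{Structure of the gradient}
\label{sec:grad}
For $h_1,h_2\in(0,1/2]$ let $\delta_iy(\bs)=y(\bs+h_i\mathbf{e}_i)-y(\bs)$, and put $\ell(h)=\log(e/h)$. In the next statement $\|\cdot\|$ is the norm of $L^2(\Omega\times D)$, restricted to the points whose increments stay in $D$.

\begin{proposition}\label{incr}
We have $p,q\in L^4(\Omega\times D)$ and
\begin{equation}\label{apriori}
\|\delta_iG\|\lesssim h_i^{1/2},\qquad \|\delta_1\delta_2G\|\lesssim(h_1h_2)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{expansion}
\big\|\delta_1\delta_2G-(p-q)\,\delta_1\delta_2Z-(p+q)\,\delta_1Z\,\delta_2Z\big\|
\lesssim\big(h_1+h_1^{1/2}h_2\,\ell(h_2)\big)\,\ell(h_1).
\end{equation}
The same estimate holds with $q-p$ in place of $p-q$, and with $h_1$ and $h_2$ interchanged on the right.
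\end{proposition}

\begin{proof}
\emph{Reflection.} Extend $Z$ and $a$ evenly across all lines $s_i\in\mathbb Z$. Extend $u$ and $v$ oddly across the Dirichlet sides and evenly across the Neumann side. On the torus $\TT=(\mathbb R/4\mathbb Z)\times(\mathbb R/2\mathbb Z)$ we obtain $\dv(a\nabla y)=\dv F_y$ for $y\in\{u,v\}$, where
\[
F_u=-\nabla\Delta^{-1}\chi,\quad \chi=\sgn\big(\sin\tfrac{\pi s_1}2\,\sin\pi s_2\big),\qquad
F_v=(\chi_v,0),\quad \chi_v=\sgn\big(\cos\tfrac{\pi s_1}2\,\sin\pi s_2\big).
\]
Here $F_u\in W^{1,4}\subset C^{1/2}$, and $F_v$ is bounded and belongs to the Besov space $B^{1/2}_{2,\infty}$. Also $\|\delta_1\delta_2F_u\|_{L^4}\lesssim\min(h_1,h_2)$ and $\|\delta_1\delta_2F_v\|_{L^2}\lesssim(h_1h_2)^{1/2}$.

Let $m_0=1+\|a\|_{C^{2/5}}+\|1/a\|_\infty$, and let $\fm$ denote any quantity of the form $Cm_0^C$. By Fernique's theorem $\fm$ has all moments. If $\dv(a\nabla y)=\dv F$, then
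\begin{gather}
\|\nabla y\|_{L^r(\TT)}\le\fm\|F\|_{L^r(\TT)}\qquad(2\le r<\infty),\label{cz}\\
|\nabla y(\bs)|\le\fm\big(t^{-1}\sup|y|+\sup|F|+t^{2/5}[F]_{C^{2/5}}\big).\label{schauder}
\end{gather}
In \eqref{schauder} the equation and the norms refer to the ball of radius $t\le1/2$ about $\bs$. These are the classical $L^r$ and Schauder estimates; see \cite[Chapter~7]{gm} and \cite[Theorem~8.32]{gt}. To see that the constants are polynomial in $m_0$, work on balls of radius a small multiple of $m_0^{-5}$ and divide $a$ by its value at the center. The rescaled coefficient then lies in $[1/2,3/2]$ and has bounded H\"older norm. For \eqref{cz}, sum the local bounds and use the energy estimate. In particular $\|\nabla u\|_\infty\le\fm$, and $\|\nabla v\|_{L^r}\le\fm$ for each finite $r$.

\emph{Two classes of fields.} Write $[y]_r(\bs)=\|y(\bs)\|_{L^r(\Omega)}$. We say that a random field $y$ on $\TT$ is of type I or II if it has the following properties for all finite $r\ge2$.
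\begin{itemize}
\item[I.] $\|y\|_\infty\in L^r(\Omega)$, \ $\|[\delta_iy]_r\|_{L^\infty}\lesssim h_i^{1/2}$, \ and $\|\delta_1\delta_2y\|_{L^r(\Omega;L^4)}\lesssim(h_1h_2)^{1/2}$.
\item[II.] $y\in L^r(\Omega\times\TT)$, \ $\|[\delta_iy]_r\|_{L^2}\lesssim h_i^{1/2}$, \ and $\|\delta_1\delta_2y\|_{L^r(\Omega;L^2)}\lesssim(h_1h_2)^{1/2}$.
\end{itemize}
Up to shifts of the arguments,
\begin{equation}\label{leibniz}
\delta_1\delta_2(yz)=y\,\delta_1\delta_2z+z\,\delta_1\delta_2y+\delta_1y\,\delta_2z+\delta_2y\,\delta_1z .
\end{equation}
By the inequalities of H\"older and Minkowski, multiplication by a field of type I therefore preserves each type. The product form of the covariance gives $[\delta_iZ]_r\lesssim h_i^{1/2}$ and $[\delta_1\delta_2Z]_r\lesssim(h_1h_2)^{1/2}$ at every point. By the mean value theorem the same bounds hold for $a$, which is thus of type I. The function $\chi_v$ is of type II.

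We claim that $\nabla u$ is of type I and $\nabla v$ is of type II. Let $S_j$, $j\ge0$, be smooth dyadic Littlewood--Paley multipliers, and let $\cR=\nabla\Delta^{-1}\dv$. For $y\in\{u,v\}$ we have $\cR\nabla y=\nabla y$ and $\cR(a\nabla y)=\cR F_y$. Hence
\[
a(\bs)\,S_j\nabla y(\bs)=S_j\cR F_y(\bs)+S_j\cR\big[(a(\bs)-a)\nabla y\big](\bs).
\]
The kernel $\Phi_j$ of $S_j\cR$ satisfies $\int|\Phi_j(\bt)||\bt|^{1/2}d\bt\lesssim2^{-j/2}$, and H\"older's inequality on $\Omega$ gives
\[
[S_j\nabla y]_r(\bs)\lesssim|S_j\cR F_y(\bs)|+\int|\Phi_j(\bt)|\,|\bt|^{1/2}\,[\nabla y]_{3r}(\bs-\bt)\,d\bt .
\]
The right side is $O(2^{-j/2})$, in $L^\infty$ for $y=u$ and in $L^2$ for $y=v$. Applying $\delta_i$ multiplies this bound by $O(\min(1,2^jh_i))$. Summing over $j$ proves the required bounds on first increments.

Next apply $\delta_1\delta_2$ to the equation and use \eqref{leibniz}. Then $\delta_1\delta_2y$ solves an equation with a shifted coefficient. Its right side is the divergence of a signed sum of $\delta_1\delta_2F_y$, $(\delta_1\delta_2a)\nabla y$, $\delta_1a\,\delta_2\nabla y$ and $\delta_2a\,\delta_1\nabla y$. Each term is $O((h_1h_2)^{1/2})$, in $L^r(\Omega;L^4)$ for $y=u$ and in $L^r(\Omega;L^2)$ for $y=v$. Now \eqref{cz} proves the claim. Consequently $p$ and $q$ are of type II, which gives their integrability and \eqref{apriori}.

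\emph{Improved regularity in one direction.} Suppose that $y$ and $z$ have the same type and that $|\partial_1y-\partial_2z|\le1$. Take $h_1=h_2=h$, and let $\av_i$ be the average over shifts by $t\mathbf{e}_i$, $0\le t\le h$. Integration over a square of side $h$ gives $\delta_1\av_2y=\delta_2\av_1z+O(h)$. Therefore
\[
\delta_1^2y=\delta_1^2(y-\av_2y)+\av_1\delta_1\delta_2z+O(h)=O(h)
\]
in the norm used for mixed increments of that type. The increment with step $2h$ equals $2\delta_1y+\delta_1^2y$. Iterating over dyadic multiples of $h$ yields $\delta_1y=O(h\ell(h))$. By symmetry, $\delta_2z=O(h\ell(h))$.

We apply this to the four pairs
\[
(y,z)=(a\partial_1u,-a\partial_2u),\quad(\partial_2u,\partial_1u),\quad(a\partial_1v-\chi_v,-a\partial_2v),\quad(\partial_2v,\partial_1v).
\]
From now on increments stay in $D$, where $\chi_v=1$, and remainders are measured in $L^r(\Omega;L^2)$. Since $ap=(a\partial_1u)(a\partial_1v)$ and $q/a=\partial_2u\,\partial_2v$, the increments $\delta_1(ap)$ and $\delta_1(q/a)$ are $O(h_1\ell(h_1))$. Similarly, $\delta_2(p/a)$ and $\delta_2(aq)$ are $O(h_2\ell(h_2))$. Expanding $e^{\pm\delta_iZ}$ to first order, we find
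\begin{align*}
\delta_1p&=-p\,\delta_1Z+O(h_1\ell(h_1)),&\delta_1q&=q\,\delta_1Z+O(h_1\ell(h_1)),\\
\delta_2p&=p\,\delta_2Z+O(h_2\ell(h_2)),&\delta_2q&=-q\,\delta_2Z+O(h_2\ell(h_2)).
\end{align*}
The first line gives $\delta_1G=(p-q)\delta_1Z+O(h_1\ell(h_1))$, and so
\[
\delta_1\delta_2G=(p-q)\,\delta_1\delta_2Z+\delta_2(p-q)\,(\delta_1Z+\delta_1\delta_2Z)+O(h_1\ell(h_1)).
\]
The second line gives $\delta_2(p-q)=(p+q)\delta_2Z+O(h_2\ell(h_2))$. The factor $\delta_1Z+\delta_1\delta_2Z$ is a shift of $\delta_1Z$. By Dudley's entropy bound, its supremum is $O((h_1\ell(h_1))^{1/2})$ in every $L^r(\Omega)$. Finally, $(p+q)\,\delta_2Z\,\delta_1\delta_2Z=O(h_1^{1/2}h_2)$. This proves \eqref{expansion}. Using the two lines in the opposite order proves its counterpart.
\end{proof}

The two terms in \eqref{expansion} will contribute $A$ and $B$ to the eigenvalue bound. To compare these functions we examine the corner where two Dirichlet sides meet, using a local expansion in the manner of Bers \cite{bers}.

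\begin{proposition}\label{corner}
The functions $A$ and $B$ are continuous near the origin, and $B$ is positive there except at the origin itself. For $0<\vartheta<\pi/2$,
\[
\lim_{t\downarrow0}\frac{A(t\cos\vartheta,t\sin\vartheta)}{B(t\cos\vartheta,t\sin\vartheta)}=\cos^22\vartheta .
\]
In particular, $A$ and $B$ are linearly independent in $L^1(D)$.
\end{proposition}

\begin{proof}
We use the reflected solutions on the disc $|\bs|<1/2$. They are odd in each variable, and $\dv(a\nabla v)=0$ for $|s_1|<1$. By Schauder theory, $\nabla u$ and $\nabla v$ are continuous and bounded by $\fm$ on the disc. Dominated convergence gives the continuity of $A$ and $B$.

We need the following fact. Let $b\in\{2/5,4/5,6/5\}$, and suppose that $\Delta y=\dv F$ on the disc, with $|y|\le L$ and $|F(\bs)|\le L|\bs|^b$. Then $y$ differs by $O(L|\bs|^{1+b})$ from a polynomial of degree at most $n=\lfloor1+b\rfloor$ with coefficients $O(L)$. To prove it, write $y$ as a harmonic function plus $(2\pi)^{-1}\int(\bs-\bt)\cdot F(\bt)\,|\bs-\bt|^{-2}d\bt$. Subtract from the kernel its Taylor polynomial of degree $n$ at $\bs=0$, and split the integral at $|\bt|=2|\bs|$. Both parts are $O(L|\bs|^{1+b})$ because $b<n<1+b$. If $y$ is odd in each variable, so is the polynomial. It then vanishes for $b<1$ and is a multiple of $s_1s_2$ for $b=6/5$.

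Apply this fact to $a(0)\Delta v=\dv((a(0)-a)\nabla v)$, and then apply \eqref{schauder} with $t=|\bs|/2$. Starting from $|\nabla v|\le\fm$, we obtain successively $|\nabla v|\le\fm|\bs|^{2/5}$, then $|\nabla v|\le\fm|\bs|^{4/5}$, and then $|v-\omega s_1s_2|\le\fm|\bs|^{11/5}$ for a random number $\omega$ with $|\omega|\le\fm$. The function $v-\omega s_1s_2$ solves the equation with $F=\omega(a(0)-a)(s_2,s_1)$. One more use of \eqref{schauder} gives
\begin{equation}\label{cornerv}
\nabla v=\omega\,(s_2,s_1)+O(\fm|\bs|^{6/5}).
\end{equation}

Let $u_0$ be the solution for $a\equiv1$. In polar coordinates $-\Delta u_0=\sgn\sin2\vartheta$, whose first Fourier term is $(4/\pi)\sin2\vartheta$. Separation of variables shows that $u_0$ is the sum of $(2/\pi)s_1s_2\log(1/|\bs|)$, a term $|\bs|^2\psi(\vartheta)$ with $\psi\in C^{1,1}$, and a harmonic function that is odd in each variable. The difference $\tilde u=u-u_0/a(0)$ satisfies both
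\[
a(0)\Delta\tilde u=\dv\big((a(0)-a)\nabla u\big)\quad\text{and}\quad \dv(a\nabla\tilde u)=\dv\big((1-a/a(0))\nabla u_0\big).
\]
Use the fact above on the first equation and \eqref{schauder} on the second. The same three rounds give $|\nabla\tilde u|\le\fm|\bs|$. Combining this with \eqref{cornerv},
\[
(p,q)=\frac{2\omega}{\pi}\,(s_2^2,s_1^2)\log\frac1{|\bs|}+O(\fm|\bs|^2).
\]

It remains to show that $\E\omega^2>0$. The limit $\omega=\lim_{t\downarrow0}v(t,t)/t^2$ is uniform on bounded subsets of $C^{2/5}$, so $\omega$ is a continuous function of $Z\in C^{2/5}$. For $Z=0$, the function $v$ is harmonic near the origin, and it is positive in $D$ by the maximum principle. Its first nonzero homogeneous term is a multiple of $|\bs|^{2j}\sin2j\vartheta$, and positivity forces $j=1$. Thus $\omega>0$ at $Z=0$. Every ball about zero in $C^{2/5}$ has positive probability, since $Z$ is a centered Gaussian element of a separable subspace. This completes the proof.
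\end{proof}

\section{Optimal dimension reduction}
\label{sec:opt}
We now approximate $f$ by a quadratic polynomial in those inputs that lie near the boundary between retained and discarded directions. The construction depends on an integer $K\ge4$. We let $d\to\infty$ first and $K\to\infty$ afterwards. Estimates are understood for $d$ large in terms of $K$, and the symbols $o(\cdot)$ and $\sim$ refer to fixed $K$. Put $T=\pi^2d/\log d$ and $\rho=1+K^{-4}$.

{\bf Step 1.} Divide $D$ into $N^2$ equal squares $c=I\times I'$, where $N$ is a power of two. Let $\alpha_c^\pm$ be the conditional expectation of the average of $p\pm q$ over $c$, given the values of $Z$ at the grid nodes. Regard $\alpha^\pm$ as step functions on $D$. By martingale convergence we may choose $N=N(K)\ge K^4$ so that
\begin{equation}\label{freeze}
\|\alpha^\pm-(p\pm q)\|_{L^4(\Omega\times D)}\le K^{-2}.
\end{equation}
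The step functions $A_c=\E(\alpha_c^-)^2$ and $B_c=\E(\alpha_c^+)^2$ converge to $A$ and $B$ in $L^1(D)$ as $K\to\infty$.

{\bf Step 2.} Let $e_{I,k}$, $k\ge0$, be the orthonormal cosine basis of $L^2(I)$, with frequencies $\eta_k=\pi Nk$. Group the indices into bands $\{k:\rho^j\le\eta_k<\rho^{j+1}\}$. Within a band, the cosine polynomials that vanish at both ends of $I$ form a space of codimension at most two. Extended by zero, they lie in $\cH_1$. Choose $\cH_1$-orthonormal functions $\varphi_{I,k}$ in this space, labeled by all but the last two indices of the band. Call a pair of bands $(j,j')$ admissible if
\[
T/K\le\rho^{j+j'}\le KT/\rho^2\qquad\text{and}\qquad\min\big(\rho^j,\rho^{j'},\rho^{|j-j'|}\big)\ge\log^3T .
\]
Let $\Lambda$ be the set of triples $\nu=(c,k,k')$ whose labels $k,k'$ come from an admissible pair, and define
\[
\varphi_\nu=\varphi_{I,k}\otimes\varphi_{I',k'},\qquad t_\nu=\frac{\eta_k\eta_{k'}}{T},\qquad \mu_\nu=\frac{4\kappa^2}{(\eta_k\eta_{k'})^2},\qquad\sigma_\nu=\sgn(k-k').
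\]

{\bf Step 3.} With $(x,y)$ the lower left corner of $c$, put
\[
\xi_\nu=\xi(\varphi_\nu),\qquad \zeta_\nu=\xi(\varphi_{I,k}\otimes\sk_y)\,\xi(\sk_x\otimes\varphi_{I',k'}).
\]
The terms of the quadratic model and their derivatives in $\xi_\nu$ are
\[
R_\nu=\mu_\nu\Big(\tfrac12\sigma_\nu\alpha_c^-(\xi_\nu^2-1)+\alpha_c^+\zeta_\nu\xi_\nu\Big),\qquad
g_\nu=\mu_\nu\big(\sigma_\nu\alpha_c^-\xi_\nu+\alpha_c^+\zeta_\nu\big).
\]

We record four properties of this construction. First, let $\gamma_k=2\kappa/(\kappa^2+\eta_k^2)$. From \eqref{cm},
\begin{equation}\label{bracket}
\|\psi\|_{\cH_1}^2\ge\sum_{I,k}\frac{\langle\psi,e_{I,k}\rangle^2}{\gamma_k},\qquad
\langle\varphi_{I,k},\psi\rangle_{\cH_1}=\sum_l\frac{\langle\varphi_{I,k},e_{I,l}\rangle\langle\psi,e_{I,l}\rangle}{\gamma_l}.
\end{equation}
Both relations extend to $\cH$ by taking tensor products. In particular, the $\varphi_\nu$ are orthonormal in $\cH$ and orthogonal to the constant function.

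Second, $\langle\varphi_{I,k},\sk_x\rangle_{\cH_1}=\varphi_{I,k}(x)=0$ at every grid point $x$. So the node values of $Z$, the first factors of the $\zeta_\nu$, their second factors, and the $\xi_\nu$ are four independent families. Two first factors are uncorrelated unless they have the same $(I,k)$, and similarly for second factors. Thus the variables $\xi_\nu,\zeta_\nu$, $\nu\in\Lambda$, are orthonormal and independent of $\alpha^\pm$.

Third, the number of pairs of positive integers with product at most $X$ is asymptotic to $X\log X$. Hence, for fixed $t>0$, each cell has $(|c|t+o(1))d$ pairs with $0<\eta_k\eta_{k'}\le tT$. The condition involving $\log^3T$ removes $O_K(T\log\log T)=o(d)$ pairs, and the omitted labels remove $o(d)$ more. Therefore
\begin{equation}\label{count}
\#\{\nu\in\Lambda\text{ in cell }c:\ t<t_\nu\le t'\}\sim|c|\,(t'-t)\,d\qquad(\rho^2/K\le t<t'\le K/\rho^2).
\end{equation}
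We always have $t_\nu\in[1/K,K]$, and
\begin{equation}\label{mu}
\mu_\nu^2=\frac{3r_d}{d}\,t_\nu^{-4},\qquad\sum_{\nu\text{ in cell }c,\ t_\nu\ge t}\mu_\nu^2\le(1+o(1))\,|c|\,t^{-3}r_d .
\end{equation}

Fourth, for $z\in L^2(I)$ and $\eta\ge\pi N$,
\begin{equation}\label{highpass}
\sum_{\eta_k\ge\eta}\langle z,e_{I,k}\rangle^2\lesssim\eta\int_0^{1/\eta}\|z(\cdot+h)-z\|_{L^2(I\cap(I-h))}^2\,dh .
\end{equation}
This follows from Parseval's identity for the even periodic extension of $z$, because folding back onto $I$ does not increase distances. As an inequality between nonnegative quadratic forms, \eqref{highpass} tensorizes, with mixed increments on the right. Write $\bar\eta_k=\max(1,\eta_k)$ and $G_{c,k,k'}=\langle G,e_{I,k}\otimes e_{I',k'}\rangle$. Using \eqref{apriori}, and Bessel's inequality in any variable whose index is zero, we get
\begin{equation}\label{blocks}
\sum_c\ \sum_{\bar\eta_k\ge2^n,\ \bar\eta_{k'}\ge2^{n'}}\E G_{c,k,k'}^2\lesssim2^{-n-n'}\qquad(n,n'\ge0),
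\end{equation}
uniformly in $N\ge1$.

\begin{proposition}\label{model}
We have
\begin{align}
\sum_c\ \sum_{\bar\eta_k\bar\eta_{k'}>KT}\gamma_k\gamma_{k'}\E G_{c,k,k'}^2&\lesssim r_d/K^3,\label{tail}\\
\sum_{\nu\in\Lambda}\E\big(\langle G,\varphi_\nu\rangle-g_\nu\big)^2&\lesssim r_d/K.\label{window}
\end{align}
\end{proposition}

\begin{proof}
Since $\gamma_k\lesssim\bar\eta_k^{-2}$, \eqref{blocks} bounds the left side of \eqref{tail} by a constant times the sum of $8^{-n-n'}$ over $2^{n+n'}>KT/4$. This sum is $O((KT)^{-3}\log T)=O(r_d/K^3)$.

For \eqref{window}, define on the cell $c$ with lower left corner $(x,y)$
\[
G_c^\sigma(\bs)=\sigma\alpha_c^-Z(\bs)+\alpha_c^+Z(s_1,y)Z(x,s_2),\qquad\sigma=\pm1 .
\]
The difference $\delta_1Z(\bs)-\delta_1Z(s_1,y)$ is a mixed increment, so its $L^r(\Omega)$ norms are $O((h_1/N)^{1/2})$. The same holds in the other variable. By \eqref{freeze}, the increment $\delta_1\delta_2G_c^\sigma$ therefore differs from $\sigma(p-q)\delta_1\delta_2Z+(p+q)\delta_1Z\,\delta_2Z$ by $O(K^{-2}(h_1h_2)^{1/2})$ in $L^2(\Omega\times D)$. Here only increments within a cell are counted.

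Group the admissible pairs according to the integers $n,n'$ with $\rho^j\in[2^n,2^{n+1})$ and $\rho^{j'}\in[2^{n'},2^{n'+1})$. In a nonempty group, $2^n$, $2^{n'}$ and $2^{|n-n'|}$ are at least $\frac12\log^3T$, while $n,n'\lesssim\log T$. The sign $\sigma_\nu=\sigma$ is constant on the group. Use \eqref{expansion} if $\sigma=1$ and its counterpart otherwise. For $h_1\le2^{-n}$ and $h_2\le2^{-n'}$ the remainder is $o(2^{-(n+n')/2})$, uniformly over the groups. Hence
\[
\sum_c\E\int\big|\delta_1\delta_2(G-G_c^\sigma)\big|^2\lesssim K^{-4}\,2^{-n-n'} .
\]
By \eqref{highpass}, the same bound holds for the expected sum of the squared cosine coefficients of $G-G_c^\sigma$ in the bands of the group. A unit vector of $\cH$ in the span of the corresponding $\varphi_\nu$ has squared $L^2$ norm $O(4^{-n-n'})$. So the group contributes $O(K^{-4}8^{-n-n'})$ to $\sum_\nu\E\langle G-G_c^{\sigma_\nu},\varphi_\nu\rangle^2$. Summing over $2^{n+n'}\ge T/(4K)$ gives $O(K^{-4}K^3r_d)$.

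It remains to compare $\langle G_c^{\sigma_\nu},\varphi_\nu\rangle$ with $g_\nu$. Let $\varphi=\varphi_{I,k}$ and $\mu=2\kappa/\eta_k^2$. On the band of $k$ we have $\gamma_l=(1+O(K^{-4}))\mu$. By \eqref{bracket},
\[
\|\varphi\|_{L^2}^2=(1+O(K^{-4}))\mu,\qquad
\Var\langle Z(\cdot,y),\varphi\rangle=\sup_{\|\psi\|_{\cH_1}\le1}\langle\psi,\varphi\rangle^2\le(1+O(K^{-4}))\mu^2 .
\]
The covariance of $\langle Z(\cdot,y),\varphi\rangle$ and $\xi(\varphi\otimes\sk_y)$ is $\|\varphi\|_{L^2}^2$. It follows that
\[
\E\big(\langle Z(\cdot,y),\varphi\rangle-\mu\,\xi(\varphi\otimes\sk_y)\big)^2\lesssim K^{-4}\mu^2 ,
\]
and likewise on vertical edges. Variances and covariances multiply under tensor products, so also $\E(\langle Z,\varphi_\nu\rangle-\mu_\nu\xi_\nu)^2\lesssim K^{-4}\mu_\nu^2$. All these differences are Gaussian. H\"older's inequality thus gives
\[
\E\big(\langle G_c^{\sigma_\nu},\varphi_\nu\rangle-g_\nu\big)^2\lesssim K^{-4}\mu_\nu^2\big(\|\alpha_c^-\|_{L^4(\Omega)}^2+\|\alpha_c^+\|_{L^4(\Omega)}^2\big).
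\]
By \eqref{freeze}, and by \eqref{mu} with $t=1/K$, the sum over $\nu$ is $O(r_d/K)$.
\end{proof}

\subsection{Approximation properties}
We can now compare the best reduction, the eigenvalue bound and the active subspace. Recall the notation \eqref{rd}.

\begin{proposition}\label{main}
For the simulator of Section~\ref{sec:setup} and every fixed $\beta>0$,
\begin{equation}\label{limits}
\lim_{d\to\infty}\frac{\cE_d}{r_d}=\|\tfrac12A+B\|_{1/4},\qquad
\lim_{d\to\infty}\frac{\sum_{i>d}\lambda_i}{r_d}=\|A+B\|_{1/4}.
\end{equation}
Both limits are positive and finite, and
\begin{equation}\label{strict}
\frac12<\lim_{d\to\infty}\frac{\cE_d}{\sum_{i>d}\lambda_i}<1,\qquad
\liminf_{d\to\infty}\frac{\cE(\cW_d^{\rm AS})}{\cE_d}>1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $w=\frac12A+B$ and $\bar w=A+B$, and define $w_c,\bar w_c$ from $A_c,B_c$ in the same way.

\emph{An allocation bound.} Let $X_c\ge0$ be step functions, possibly random, that converge to $X$ in $L^1(\Omega\times D)$ as $K\to\infty$. Let $n>0$, and consider all possibly random weights $Q_\nu\in[0,1]$ with $\sum_{\nu\in\Lambda}(1-Q_\nu)\le nd$. We claim that
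\begin{equation}\label{alloc}
\liminf_{K\to\infty}\ \liminf_{d\to\infty}\ \inf_{(Q_\nu)}\ \frac1{r_d}\E\sum_{\nu\in\Lambda}Q_\nu\mu_\nu^2X_c\ \ge\ \frac1{n^3}\Big(\E\int_DX^{1/4}\Big)^4 .
\end{equation}
Indeed, for any $z>0$, \eqref{mu} gives
\[
\frac1{r_d}\sum_\nu Q_\nu\mu_\nu^2X_c\ge\frac3d\sum_\nu\min(X_ct_\nu^{-4},z)-3nz .
\]
By \eqref{count} and Fatou's lemma, the left side of \eqref{alloc} is at least
\[
3\E\int_D\int_0^\infty\min(Xt^{-4},z)\,dt\,d\bs-3nz=4z^{3/4}\E\int_DX^{1/4}-3nz .
\]
Maximizing over $z$ proves the claim.

\emph{Lower bounds.} Let $\cV=\spans\{\varphi_\nu:\nu\in\Lambda\}$, let $\cF$ be the $\sigma$-field generated by $\xi(\cV^\perp)$, and let $R=\sum_{\nu\in\Lambda}R_\nu$. The variables $\alpha_c^\pm$ and $\zeta_\nu$ are $\cF$-measurable. By \eqref{poincare} and \eqref{window},
\begin{equation}\label{close}
\E\Var(f-R\mid\cF)\lesssim r_d/K .
\end{equation}
Given $\cF$, the vector $\boldsymbol\xi=(\xi_\nu)$ is standard normal, and
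\[
R=\mathbf{b}^T\boldsymbol\xi+\tfrac12(\boldsymbol\xi^T\mathbf{J}\boldsymbol\xi-\tr\mathbf{J}),\qquad
b_\nu=\mu_\nu\alpha_c^+\zeta_\nu,\quad\mathbf{J}=\operatorname{diag}(\mu_\nu\sigma_\nu\alpha_c^-).
\]
Take any $\cW$ of dimension at most $d$. Let $\mathbf{Q}$ be the projection of $\cV$ onto $\cV\cap\cW^\perp$, written in the basis $(\varphi_\nu)$, and let $\mathbf{P}=\mathbf{I}-\mathbf{Q}$. Then $\mathbf{P}$ has rank at most $d$, so the diagonal entries $Q_\nu$ of $\mathbf{Q}$ are weights as above with $n=1$. Given $\cF$, observing $\bU$ amounts to observing $\mathbf{P}\boldsymbol\xi$. With $\|\cdot\|_F$ the Frobenius norm, we obtain
\[
\E\Var(R\mid\bU,\cF)=\E|\mathbf{Q}\mathbf{b}|^2+\tfrac12\E\|\mathbf{J}-\mathbf{PJP}\|_F^2
\ge\E|\mathbf{Q}\mathbf{b}|^2+\tfrac12\E\|\mathbf{QJ}\|_F^2=\sum_\nu Q_\nu\mu_\nu^2w_c .
\]
The last equality holds because $\E\mathbf{b}\mathbf{b}^T$ is diagonal. Further conditioning only lowers a mean conditional variance, and the square root of the latter is a seminorm. So \eqref{close} yields
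\[
\cE(\cW)^{1/2}\ge\Big(\sum_\nu Q_\nu\mu_\nu^2w_c\Big)^{1/2}-O\big((r_d/K)^{1/2}\big).
\]
The $g_\nu$ are orthogonal with second moments $\mu_\nu^2\bar w_c$. Since $\cV\cap\cW^\perp\subset\cW^\perp$, \eqref{window} similarly yields
\[
\cP(\cW)^{1/2}\ge\Big(\sum_\nu Q_\nu\mu_\nu^2\bar w_c\Big)^{1/2}-O\big((r_d/K)^{1/2}\big).
\]
The two bounds involve the same weights and are uniform in $\cW$. By \eqref{alloc}, for all $t,t'\ge0$,
\begin{equation}\label{joint}
\liminf_{d\to\infty}\ \inf_{\dim\cW\le d}\frac{t\,\cE(\cW)+t'\,\cP(\cW)}{r_d}\ge\|tw+t'\bar w\|_{1/4}.
\end{equation}

\emph{Upper bounds.} Let $X$ be $w$ or $\bar w$, with step approximation $X_c$. By Proposition~\ref{corner}, $X$ is not zero. For large $K$ define
\[
\theta_c=\min\Big(\frac K2,\ \frac2K+\Big(1-\frac3K\Big)\frac{X_c^{1/4}}{\sum_{c'}|c'|X_{c'}^{1/4}}\Big),\qquad
\Lambda'=\{\nu\in\Lambda:t_\nu>\theta_c\}.
\]
Then $\sum_c|c|\theta_c\le1-1/K$. By \eqref{mu},
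\begin{equation}\label{cost}
\limsup_{d\to\infty}\frac1{r_d}\sum_{\nu\in\Lambda'}\mu_\nu^2X_c\le\Big(1-\frac3K\Big)^{-3}\Big(\sum_c|c|X_c^{1/4}\Big)^4+\frac8{K^3}\sum_c|c|X_c,
\end{equation}
and the right side tends to $\|X\|_{1/4}$ as $K\to\infty$.

Let $\cS\subset\cH$ be spanned by the constant function, the elements $\sk_x\otimes\sk_y$ at the grid nodes, and the elements $\varphi_{I,k}\otimes\sk_y$ and $\sk_x\otimes\varphi_{I',k'}$ used in Step~3. Its dimension is $O_K(T)=o(d)$. Let $\cT$ consist of the $\psi\in\cS^\perp$ whose cosine coefficients vanish, in every cell, whenever $\bar\eta_k\bar\eta_{k'}\le KT$. The codimension of $\cT$ is at most $(K+o(1))d$. Each $\varphi_\nu$ is orthogonal to $\cS$, and it is orthogonal to $\cT$ by \eqref{bracket}. Set
\begin{equation}\label{construction}
\cQ=\cT\oplus\spans\{\varphi_\nu:\nu\in\Lambda'\},\qquad\cW=\cQ^\perp\supset\cS .
\end{equation}
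By \eqref{count}, for large $d$,
\[
\dim\cW\le\Big(K-\frac K{\rho^2}+\sum_c|c|\theta_c+o(1)\Big)d\le\Big(\frac2{K^3}+1-\frac1K+o(1)\Big)d\le d .
\]
The Cauchy--Schwarz inequality, \eqref{bracket} and \eqref{tail} give $\E\|P_{\cT}\nabla f\|_{\cH}^2\lesssim r_d/K^3$. Together with \eqref{window}, this shows that
\begin{equation}\label{gradclose}
\E\Big\|P_{\cQ}\nabla f-\sum_{\nu\in\Lambda'}g_\nu\varphi_\nu\Big\|_{\cH}^2\lesssim r_d/K .
\end{equation}
For $X=\bar w$, \eqref{cost} and \eqref{gradclose} give $\limsup r_d^{-1}\sum_{i>d}\lambda_i\le\|\bar w\|_{1/4}$.

Now take $X=w$ and $R'=\sum_{\nu\in\Lambda'}R_\nu$. Since $\cS\subset\cW$, the coefficients of $R'$ are functions of $\bU$. Thus $\E[R'\mid\bU]=0$, and the gradient of $R'$ along $\cQ$ is $\sum_{\nu\in\Lambda'}g_\nu\varphi_\nu$. By \eqref{poincare} and \eqref{gradclose},
\begin{equation}\label{residual}
\E\big(f-\E[f\mid\bU]-R'\big)^2\lesssim r_d/K .
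\end{equation}
As $\E R'^2=\sum_{\nu\in\Lambda'}\mu_\nu^2w_c$, \eqref{cost} gives $\limsup\cE_d/r_d\le\|w\|_{1/4}$. With \eqref{joint}, this proves \eqref{limits}.

\emph{Strict inequalities.} The functions $A$ and $B$ are integrable by Proposition~\ref{incr} and linearly independent by Proposition~\ref{corner}. Each inequality in $\bar w/2\le w\le\bar w$ is therefore strict on a set of positive measure. This gives the first part of \eqref{strict}. For the second, apply \eqref{joint} with $t=t'=1$ to $\cW_d^{\rm AS}$, and use $\cP(\cW_d^{\rm AS})/r_d\to\|\bar w\|_{1/4}$. We get
\[
\liminf_{d\to\infty}\frac{\cE(\cW_d^{\rm AS})}{r_d}\ge\|w+\bar w\|_{1/4}-\|\bar w\|_{1/4}>\|w\|_{1/4}.
\]
The last step is the reverse Minkowski inequality for the exponent $1/4$. It is strict because $w$ and $\bar w$ are not proportional.
\end{proof}

Liu and Guillas state their bound for transformed outputs $g(f)$, with $g$ in the Hilbert space of the output kernel. For the Gaussian kernel such a $g$ has a bounded continuous derivative. Passing from $f$ to $g(f)$ multiplies $p$, $q$ and $G$ by the bounded scalar $g'(f)$, which leaves Proposition~\ref{incr} intact. Hence \eqref{limits} also holds for $g(f)$, with a factor $g'(f)^2$ inside the expectations in \eqref{AB}. Since $\int_D(p+q)=f>0$, the limits are positive unless $g'(f)=0$ almost surely.

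One may hope for a faster rate by letting the directions vary with the input. An \emph{adaptive reduction} records $U_1,\dots,U_d$, where $U_i$ is a continuous linear functional of $Z$ chosen measurably from $U_1,\dots,U_{i-1}$. For instance, it may measure $Z$ along the gradient at a current estimate of the field. Let $\cE_d^{\rm ad}$ be the infimum of $\E\Var(f\mid U_1,\dots,U_d)$ over these reductions. At the other extreme, let $\cW_d^{\rm KL}$ retain the first $d$ KL coordinates, without using the simulator at all. The two have errors of the same order.

\begin{proposition}\label{order}
For every fixed $\beta>0$,
\[
\liminf_{d\to\infty}\frac{\cE_d^{\rm ad}}{r_d}\ge\frac1{16}\Big(\E\int_D|p-q|^{1/2}\Big)^4>0,\qquad
\limsup_{d\to\infty}\frac{\cE(\cW_d^{\rm KL})}{r_d}<\infty .
\]
\end{proposition}

\begin{proof}
Keep the notation of the lower bounds above. Given $\cF$, each measurement is an affine function of $\boldsymbol\xi$ determined by the earlier measurements. By induction, the conditional law of $\boldsymbol\xi$ after $d$ measurements is Gaussian, and its covariance is a random orthogonal projection $\mathbf{Q}$ of corank at most $d$. This is the usual treatment of adaptive information under Gaussian measures \cite{tww}. Hence
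\[
\Var(R\mid U_1,\dots,U_d,\cF)\ge\tfrac12\|\mathbf{QJQ}\|_F^2 .
\]
The matrix $\mathbf{J}-\mathbf{QJQ}$ has rank at most $2d$. By the Eckart--Young theorem, $\|\mathbf{QJQ}\|_F^2$ is at least the sum of all but the $2d$ largest of the numbers $\mu_\nu^2(\alpha_c^-)^2$. Now use \eqref{close}, and apply \eqref{alloc} with $n=2$ and $X=(p-q)^2/2$. The resulting constant is positive because $A\ne0$.

For the second assertion, let $L$ be the inverse of the one-dimensional covariance operator. Its quadratic form is \eqref{cm}, and $L\ge1$. Let $L_0$ be the operator obtained by deleting the boundary terms from \eqref{cm}. It is diagonal in the cosine basis with $N=1$, with eigenvalues $1/\gamma_k$. The trace inequality gives $L_0\le L\lesssim L_0$ as forms. Let $\Pi_n$ be the spectral projection of $L$ for the interval $[4^n,4^{n+1})$. Its rank is $O(2^n)$ by the min--max principle. Since $x/(1+x)$ is operator monotone,
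\[
\Pi_n\le\frac{2\cdot4^{-n}L}{1+4^{-n}L}\lesssim\min(1,4^{-n}L_0).
\]
Tensorizing and using \eqref{blocks} with $N=1$, we find
\[
\E\|(\Pi_n\otimes\Pi_{n'})G\|_{L^2}^2\lesssim\sum_{j,j'\ge0}\min(1,4^{j-n})\min(1,4^{j'-n'})\,2^{-j-j'}\lesssim2^{-n-n'} .
\]
The KL eigenvalues in this block are at most $4^{-n-n'}$. The first $d$ modes contain all blocks with $n+n'\le J$, for some $J$ with $J2^J\asymp d$. Therefore
\[
\cE(\cW_d^{\rm KL})\le\cP(\cW_d^{\rm KL})\lesssim\sum_{n+n'>J}8^{-n-n'}\lesssim J8^{-J}\lesssim r_d. \qedhere
\]
\end{proof}

\subsection{Choice of the nugget}
After the reduction, the output is random given $\bU$. A nugget models its conditional law $\mathcal L(f\mid\bU)$ by a normal law. We measure the misfit by the mean squared Wasserstein distance $\E W_2^2$. Without a nugget the smallest misfit is exactly $\cE(\cW)$, which is therefore the natural scale.

\begin{proposition}\label{nugget}
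Fix $\beta>0$. There are linear reductions $\cW_d$ of dimension at most $d$, containing the constant function, such that $\cE(\cW_d)\sim\cE_d$ and
\begin{equation}\label{clt}
\E W_2^2\Big(\mathcal L(f\mid\bU),\ \N\big(\E[f\mid\bU],\Var(f\mid\bU)\big)\Big)=o(\cE_d).
\end{equation}
On the other hand, let $\cW$ be any linear reduction containing the constant function. For every mean function $m$ and every constant $\sigma_0\ge0$,
\begin{equation}\label{constant}
\E W_2^2\Big(\mathcal L(f\mid\bU),\ \N\big(m(\bU),\sigma_0^2\big)\Big)\ge(1-e^{-\tau^2})\,\cE(\cW),\qquad\tau=\frac{2\beta}{2\beta+1}.
\end{equation}
\end{proposition}

\begin{proof}
Take the reduction \eqref{construction} with $X=w$. Given $\bU$, the $R_\nu$, $\nu\in\Lambda'$, are independent and centered. Their variances are $V_\nu=\mu_\nu^2(\frac12(\alpha_c^-)^2+(\alpha_c^+\zeta_\nu)^2)$, and their fourth moments are $O(V_\nu^2)$. We use Rio's inequality \cite{rio}: for independent centered real variables $Y_i$ with total variance $V>0$,
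\[
W_2^2\Big(\mathcal L\Big(\sum_iY_i\Big),\N(0,V)\Big)\le\frac CV\sum_i\E Y_i^4 ,
\]
where $C$ is an absolute constant. It follows that
\[
\E W_2^2\Big(\mathcal L(R'\mid\bU),\N\Big(0,\sum_\nu V_\nu\Big)\Big)\lesssim\E\max_\nu V_\nu\le\Big(\sum_\nu\E V_\nu^2\Big)^{1/2}=O_K(r_d\,d^{-1/2}),
\]
by \eqref{mu} and $|\Lambda'|=O_K(d)$. Let $\varepsilon(\bU)$ be the conditional $L^2$ distance between $f-\E[f\mid\bU]$ and $R'$. It bounds both the $W_2$ distance between their conditional laws and the difference between their conditional standard deviations. By \eqref{residual}, $\E\varepsilon(\bU)^2\lesssim r_d/K$. So the left side of \eqref{clt} is $O(r_d/K)$ for large $d$. Letting $K=K(d)$ tend to infinity slowly enough gives both \eqref{clt} and $\cE(\cW_d)\sim\cE_d$.

By \eqref{cm}, the constant function $1$ has norm $1+\kappa/2=1/\tau$ in $\cH$. If it lies in $\cW$, we can write $\bU=(U_0,\bU')$ and $Z=\tau U_0+Z'$, where $U_0$ is standard normal and independent of $(Z',\bU')$. The equation gives $f(Z)=e^{-\tau U_0}f(Z')$. So the conditional standard deviation of $f$ has the form $\sigma(\bU)=e^{-\tau U_0}\sigma'(\bU')$, and
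\[
(\E\sigma(\bU))^2\le e^{\tau^2}\E\sigma'(\bU')^2=e^{-\tau^2}\cE(\cW).
\]
The $W_2$ distance between two laws is at least the difference between their standard deviations. The left side of \eqref{constant} is therefore at least $\E(\sigma(\bU)-\sigma_0)^2\ge\Var\sigma(\bU)\ge(1-e^{-\tau^2})\cE(\cW)$.
\end{proof}

For $\beta=1$, one of the two cases in \cite{lg}, the factor in \eqref{constant} exceeds $0.35$. For the reductions constructed here, a constant nugget thus leaves more than a third of the misfit. Modeling the mean and the variance jointly, as in \cite{marrel}, can in principle remove all of it in the limit.

\section{Discussion}
\label{sec:dis}
For the elliptic benchmark, the eigenvalue bound has the right order, and asymptotically it can be improved by a factor strictly between one and two. Part of this gain requires different directions, because gradients give too much weight to the quadratic part of the residual. No linear reduction, even an adaptive one, improves on the order attained by the KL coordinates. For large $d$, the benefit of learning the directions from simulator runs is therefore a constant factor.

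These results have limitations. They concern the untruncated field and the exact solution, with $\beta$ fixed and $d\to\infty$. We have not quantified the speed of convergence or evaluated the constants numerically. In particular, the results do not describe the experiments in \cite{lg}, which use $100$ inputs and $d\le5$, and where a learned direction may be much better than a KL direction. Our optimal reductions use $A$ and $B$, and we have not studied the cost of estimating these functions or of training the emulator. The Gaussian limit \eqref{clt} is proved for the constructed reductions only. Finally, the product term in \eqref{expansion} is of leading order because the covariance is separable. Isotropic Mat\'ern fields, such as the bathymetry model of \cite{lg}, would need a separate analysis.

\end{document}
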